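# Neighborhood Sampling Methods Are Comparable, but Not in the Loewner Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood sampling changes the covariance of a wide graph neural network. Attempts to rank sampling methods by this covariance stall because a ReLU layer does not preserve the Loewner order. We ask which order it does preserve, and find that one matrix should count as larger when the difference is a positive semi-definite matrix plus a nonnegative one. In this order, at infinite width and every depth, sampling increases the covariance, more samples decrease it, and one sampler is the least among all symmetric samplers with the same budget. The excess variance bounds the mean squared distance to the unsampled network. The underlying reason is that the output variance is convex in the features and in each aggregation matrix, although the weights have random signs. At finite width, the comparison holds for up to four layers and can fail for five. We also disprove the suggestion that sampling enlarges the posterior covariance: it can shrink it by any factor, throughout training.

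## 1 Introduction

Graph neural networks (GNNs) on large graphs are usually run with neighborhood sampling, in which each layer aggregates a random, rescaled subset of the neighbors (Hamilton et al., 2017; Chen, Ma, and Xiao, 2018; Zou et al., 2019). One aggregation is a linear estimator, and its variance tells which of two samplers is better. After an activation, however, the estimate is biased, and the next weight matrix mixes the biases with both signs. There is no evident reason for a one-layer comparison to survive to the output.

Niu, Anitescu, and Chen (2025), henceforth NAC, study this issue through the Gaussian process (GP) of an infinitely wide graph convolutional network (GCN; Kipf and Welling, 2017). They express each sampler as a masking matrix in the covariance recursion and try to compare the results in the Loewner order. The induction breaks at the activation. They conclude that the samplers seem uncomparable, and they leave open whether sampling enlarges the prior and posterior covariances at all.

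In this work, we ask a different question: *in which order is a ReLU network monotone, and what does that order say about samplers?* Our findings are as follows.

1. (Section 3) We identify the order. Sampling increases $\mathrm E[f^TQf]$ for the output $f$ of every infinitely wide ReLU GCN if and only if $Q$ is both positive semi-definite (PSD) and entrywise nonnegative.

2. (Section 4) The comparison also holds when all channels share one sample, as they do in practice. It follows from a convexity property that holds at every depth for infinite width. For arbitrary finite widths, the property holds up to depth four and no further.

3. (Section 5) We rank the standard samplers and bound the sampling error by the excess variance. For nonnegative features, the sampling probabilities of all layers can be optimized by one convex program. We also answer the question of NAC negatively.

## 2 Background: Sampled GCNs and Their Covariances

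We write $\le$ for the entrywise order, $\preceq$ for the Loewner order, and $\mathbf 1$ for a vector of ones.

### 2.1 The Network and the Samplers

Given node features $X^{(0)}$, a GCN with widths $d_l$ computes

$$
Z^{(l)}=\frac{\sigma_w}{\sqrt{d_{l-1}}}B_lX^{(l-1)}W^{(l)}+\sigma_b\mathbf 1b^{(l)},\qquad X^{(l)}=\phi(Z^{(l)}). \tag{1}
$$

The weights and biases are independent standard normal, $d_L=1$, and the output is $f=Z^{(L)}$. Without sampling, $B_l$ is a normalized adjacency matrix $A_l\ge0$. We let $A_l$ be rectangular and depend on $l$. Stacking the node sets into one directed graph reduces this to a single matrix $A$.

Throughout, $\phi$ is **nonnegative, nondecreasing, convex, and Lipschitz**. ReLU and softplus are examples.

**Definition 1 (Sampler).** A sampler is a sequence $B=(B_1,\dots,B_L)$ of independent, finitely valued random matrices with $B_l\ge0$ and $\mathrm E B_l=A_l$. We write $B\le_{\rm cx}B'$ if, for every $l$, there is a coupling with $\mathrm E[B'_l\mid B_l]=B_l$.

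This is the classical convex order. The usual samplers have the form $B_l=A_l\odot D$, where the rows of $D$ are equal (layer-wise sampling) or independent (node-wise sampling). NAC consider three of them.

| Sampler | $\mathrm E[D_{xv}D_{x'v'}]$ on edges |
|---|---|
| Layer-wise, $k$ draws from $p$ with replacement | $1-1/k+[v=v']/(kp(v))$ |
| Layer-wise Bernoulli, probabilities $q(v)$ | $1/q(v)$ if $v=v'$, otherwise $1$ |
| Node-wise Bernoulli, probabilities $q_x(v)$ | $1/q_x(v)$ if $(x,v)=(x',v')$, otherwise $1$ |

### 2.2 Three Covariances

Let $C^{(0)}=X^{(0)}(X^{(0)})^T/d_0$ and

$$g(K)=\mathrm E_{z\sim\mathcal N(0,K)}[\phi(z)\phi(z)^T].$$

We denote the output covariance $\mathrm E[ff^T]$ by $K[B]$ and study it in three models.

The **finite model** is (1) itself, with the expectation taken over weights and samples.

The **shared model** is its infinite-width limit. Given the samples, $f\sim\mathcal N(0,K^{(L)})$ (Niu, Anitescu, and Chen, 2023), where

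$$K^{(l)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2B_lC^{(l-1)}B_l^T,\qquad C^{(l)}=g(K^{(l)}). \tag{2}$$

Thus $f$ is a mixture of GPs and $K[B]=\mathrm E K^{(L)}$.

The **masked model** is the GP of NAC, in which the average is taken before each activation:

$$K^{(l)}=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2\,\mathrm E[B_lC^{(l-1)}B_l^T],\qquad C^{(l)}=g(K^{(l)}). \tag{3}$$

It describes an infinitely wide network whose channels draw their samples independently. The shared and masked models generally differ when $L\ge2$, so we treat both.

## 3 The Order Preserved by a ReLU Layer

**Definition 2.** For symmetric matrices, write $K\sqsubseteq K'$ if $K'-K=P+R$ with $P\succeq0$ and $R\ge0$.

The sums $P+R$ form a closed convex cone, familiar from the theory of copositive matrices (Diananda, 1962). Its dual consists of the *doubly nonnegative* matrices, which are those that are PSD and entrywise nonnegative. Hence

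$$K\sqsubseteq K'\iff \operatorname{tr}(QK)\le\operatorname{tr}(QK')\ \text{ for all doubly nonnegative }Q. \tag{4}$$

In particular, the order compares the variance of every node and of every sum- or mean-pooled readout.

**Theorem 1.**

(i) *If $K\sqsubseteq K'$ are PSD, then $g(K)\sqsubseteq g(K')$.*

(ii) *In the masked model, let $C^{(l)}$ be computed with $B$, and suppose that*

$$\mathrm E[B_lC^{(l-1)}B_l^T]\sqsubseteq\mathrm E[B'_lC^{(l-1)}(B'_l)^T]\quad\text{for every }l.$$

*Then $K[B]\sqsubseteq K[B']$. The hypothesis holds whenever $B\le_{\rm cx}B'$.*

The proofs are collected in Appendix A. Behind (i) is a simple mechanism. Independent noise in the pre-activation creates conditional variance, which is PSD. It also creates an upward bias, whose contribution is nonnegative. The Loewner order accounts only for the first effect.

No smaller cone would serve.

**Theorem 2.** *Let $Q$ be symmetric and not doubly nonnegative. There are a ReLU GCN with at most two layers and a sampler $B$ such that $\operatorname{tr}(QK[B])<\operatorname{tr}(QK[A])$ in all three models.*

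## 4 Convexity Under Shared Samples

When the channels share a sample, the covariance of one layer no longer determines that of the next. We therefore replace the forward induction by a backward one, on functions of the covariance.

### 4.1 Infinite Width

A function $\Phi$ is *directionally convex* if

$$\Phi(z+a+a')-\Phi(z+a)-\Phi(z+a')+\Phi(z)\ge0\quad\text{for all }z\text{ and all }a,a'\ge0.$$

**Theorem 3.** *Let $\Phi$ be convex, directionally convex, and of polynomial growth. In the shared model of any depth, $\mathrm E[\Phi(f)\mid B_1,\dots,B_L]$ is separately convex in $X^{(0)}$ and in each $B_l\ge0$. Consequently, if $B\le_{\rm cx}B'$, then the corresponding outputs satisfy $\mathrm E\Phi(f)\le\mathrm E\Phi(f')$, and $K[B]\sqsubseteq K[B']$.*

The theorem covers any sum of convex node losses of polynomial growth. The choice $\Phi(f)=|f(x)|$ shows that the standard deviation of an infinitely wide ReLU GCN without biases is a seminorm of the feature matrix.

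Input-convex networks (Amos et al., 2017) obtain convexity by constraining their weights to be nonnegative. Here the weights have both signs. A Gaussian comparison inequality supplies the monotonicity that the sign constraint would otherwise provide.

### 4.2 Finite Width

Shallow networks do not need the limit, but deeper ones do.

**Theorem 4.** *Consider the finite model.*

(i) *Let $L\le4$, with arbitrary widths, and let $Q$ be doubly nonnegative. Then $\mathrm E[f^TQf\mid B_1,\dots,B_L]$ is separately convex in $X^{(0)}$ and in each $B_l\ge0$. Hence $B\le_{\rm cx}B'$ implies $K[B]\sqsubseteq K[B']$.*

(ii) *For every $L\ge5$, there are a ReLU GCN and a sampler that strictly decreases its output variance.*

The network in (ii) has one hidden layer of width one.

## 5 Comparing Sampling Methods

In this section, "all models" means the masked and shared models at every depth, together with the finite model for $L\le4$.

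### 5.1 A Ranking

Suppose that a sampler chooses among $n\ge k$ candidates, which are either the nodes of a layer or the neighbors of one node. Call it *symmetric with budget $k$* if its vector of multipliers is exchangeable and has at most $k$ nonzero entries. Uniform sampling with replacement is an example. *Fixed-size sampling* picks a uniform $k$-subset and multiplies it by $n/k$.

**Theorem 5.** *In all models, the following hold for the order $\sqsubseteq$ on $K[B]$.*

(i) *No sampling lies below every sampler.*

(ii) *Increasing the number of draws, or any Bernoulli probability, moves the covariance down.*

(iii) *Fixed-size sampling is the least among symmetric layer-wise samplers with budget $k$. The same is true among node-wise samplers.*

*In the masked model, two further comparisons hold.*

(iv) *Node-wise Bernoulli sampling lies below layer-wise Bernoulli sampling when $q_x(v)=q(v)$ on all edges.*

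(v) *If $C^{(0)}\ge0$, fixed-size sampling lies below Bernoulli sampling of the same candidates with probability $k/n$.*

The one-layer fact behind (iii) is classical Rao–Blackwellization (Basu, 1958; see also Hoeffding, 1963). What is new is that it survives the nonlinear layers.

### 5.2 Distance to the Unsampled Network

For an unbiased estimator, excess variance is the same as mean squared error. The sampled network is biased, but the useful half of this identity remains.

**Theorem 6.** *Let $B\le_{\rm cx}B'$. Let $f$ and $f'$ be computed with the same weights and with samples coupled as in Definition 1. In all models,*

$$\mathrm E[(f'-f)(f'-f)^T]\le K[B']-K[B]\quad\text{entrywise}.$$

Take $B=A$, and let $s$ and $s'$ be the standard deviations at a node $x$ without and with sampling. The theorem and the triangle inequality give

$$(s'-s)^2\le\mathrm E|f'(x)-f(x)|^2\le s'^2-s^2. \tag{5}$$

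Thus sampling reproduces the random network exactly when it reproduces the node variances. No constant in (5) depends on the graph or the depth.

### 5.3 The Best Sampling Probabilities

By (5), a natural way to choose the probabilities is to minimize the output variance. The layers interact through products and activations, yet the problem is convex.

**Theorem 7.** *Consider the masked model with ReLU and $C^{(0)}\ge0$. For each sampler in Section 2.1, every entry of $K^{(L)}$ is log-convex, and hence convex, jointly in the positive sampling probabilities of all layers.*

Minimizing $\operatorname{tr}K^{(L)}$ under linear budget constraints is therefore a convex program. For Bernoulli sampling, this includes dividing a total budget among the layers.

### 5.4 Discussions

The preceding results concern the prior. NAC also define a posterior covariance $\Sigma(t)$ at training time $t$. It is the covariance of the predictions conditional on the training outputs, which are observed with noise of variance $\epsilon$. Their illustration uses layer-wise Bernoulli sampling and suggests that sampling enlarges $\Sigma(t)$. For the same sampler, the opposite can happen.

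**Theorem 8.** *Fix $q\in(0,1)$, $\epsilon,\omega>0$, and $n\ge2$. There is a two-layer ReLU GCN on an undirected weighted graph, with one training node and $n$ prediction nodes, that has the following property. In the masked model, layer-wise Bernoulli sampling with probability $q$ in both layers gives*

$$\Sigma_{\rm sampled}(t)\preceq\omega\,\Sigma_{\rm unsampled}(t)\quad\text{for all }t\in[0,\infty],$$

*where the right side is positive definite. Moreover, the prior variance of the difference of two predictions is strictly smaller with sampling, at every $t$.*

Hence neither covariance increases in the Loewner order in general, and a smaller posterior covariance does not indicate a more faithful sampler.

One of the comparisons attempted by NAC remains impossible even in our order. For $q=kp$, the mask with replacement minus the Bernoulli mask is $I-\mathbf 1\mathbf 1^T/k$. Consider one layer that sums $N$ nodes, with $1<k<N$. The variance difference is proportional to $N-N/k>0$ when $C^{(0)}=I$, and to $N-N^2/k<0$ when $C^{(0)}=\mathbf 1\mathbf 1^T$.

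Appendix B shows that Theorem 5(i) extends neither to the neural tangent kernel (NTK) nor to the erf activation.

## 6 From GCN to GraphSAGE

GraphSAGE adds a self term with its own weights. At infinite width, this adds $\sigma_w^2C^{(l-1)}$ to $K^{(l)}$ in (2) and (3).

**Theorem 9.** *Theorems 1, 3, and 7, and the infinite-width parts of Theorems 5 and 6, hold for GraphSAGE.*

## 7 Additional Related Work and Concluding Remarks

Variance has long guided the design of samplers (Chen, Zhu, and Song, 2018; Zou et al., 2019; Zeng et al., 2020; Cong et al., 2020). These works compute it for single aggregations or bound its effect on the gradient. Gao et al. (2021) bound the output variance of a GNN with random edges. Upper bounds for two samplers do not order their outputs. To our knowledge, exact comparisons through arbitrarily many nonlinear layers, and the convexity in Theorem 3, have not appeared before.

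Our ranking concerns networks with random weights, and it orders the error bound in (5) rather than the error itself. It makes no claim about test accuracy. Subgraph sampling, which reuses one sample in all layers, is also not covered, because separate convexity does not suffice there.

## Appendix A: Proofs

### A.1 Standard Facts

**(F1)** *If $K\le K'$ are PSD and $\Phi$ is continuous, directionally convex, and of polynomial growth, then $\mathrm E_{\mathcal N(0,K)}\Phi\le\mathrm E_{\mathcal N(0,K')}\Phi$* (see Müller, 2001).

Indeed, after mollification all second partial derivatives of $\Phi$ are nonnegative. Along the segment from $K$ to $K'$, the expectation has derivative $\frac12\sum_{i,j}(K'-K)_{ij}\mathrm E\,\partial_{ij}\Phi\ge0$.

**(F2)** *If $\Phi$ is nondecreasing and directionally convex on the nonnegative orthant, then $\Phi\circ\phi$ is directionally convex.*

For $a,a'\ge0$, put $u=\phi(z+a)-\phi(z)\ge0$ and $u'=\phi(z+a')-\phi(z)\ge0$. Convexity gives $\phi(z+a+a')\ge\phi(z)+u+u'$. Now apply the monotonicity of $\Phi$, followed by its directional convexity with increments $u,u'$.

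Applying both facts with $\Phi(h)=h_vh_{v'}$ yields

$$K\le K'\implies g(K)\le g(K')\qquad\text{for PSD }K,K'. \tag{6}$$

**(F3)** For ReLU, let $\psi(u)$ be the random variable $\sqrt2\,\phi(\langle w,u\rangle)$ with $w$ standard Gaussian, viewed as a vector in $L^2$. The map $\psi$ is Lipschitz and positively homogeneous. By Cho and Saul (2009),

$$\langle\psi(u),\psi(u')\rangle=|u||u'|\,\kappa\!\left(\frac{\langle u,u'\rangle}{|u||u'|}\right),\qquad \kappa(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}.$$

We have $\kappa(-1)=0$, $\kappa(0)=1/\pi$, $\kappa(1)=1$, and $\kappa'(s)=\frac12+\frac1\pi\arcsin s$. Therefore $\kappa$ is increasing and convex, its Taylor coefficients are nonnegative, and

$$0\le\kappa(s)-s=O((1-s)^{3/2}),\qquad 1-\kappa'(s)=O((1-s)^{1/2}). \tag{7}$$

### A.2 Proof of Theorem 1 (The Order)

**Part (i).** Write $K'=K+P+R$. Let $z\sim\mathcal N(0,K)$ and $\xi\sim\mathcal N(0,P)$ be independent, and put $m(z)=\mathrm E[\phi(z+\xi)\mid z]$. Jensen's inequality gives $m(z)\ge\phi(z)\ge0$. In the identity

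$$g(K+P)-g(K)=\mathrm E\operatorname{Cov}[\phi(z+\xi)\mid z]+\mathrm E[m(z)m(z)^T-\phi(z)\phi(z)^T],$$

the first term is PSD and the second is nonnegative. By (6), $g(K')-g(K+P)$ is nonnegative too.

**Part (ii).** Since $B'_l\ge0$, the linear map $C\mapsto\mathrm E[B'_lC(B'_l)^T]$ preserves both PSD matrices and nonnegative matrices. Hence, if $C^{(l-1)}\sqsubseteq C'^{(l-1)}$, then

$$\mathrm E[B_lC^{(l-1)}B_l^T]\sqsubseteq\mathrm E[B'_lC^{(l-1)}(B'_l)^T]\sqsubseteq\mathrm E[B'_lC'^{(l-1)}(B'_l)^T].$$

Thus $K^{(l)}\sqsubseteq K'^{(l)}$, and (i) continues the induction. If $B\le_{\rm cx}B'$, the difference in the hypothesis equals $\mathrm E[(B'_l-B_l)C^{(l-1)}(B'_l-B_l)^T]\succeq0$. ∎

### A.3 Proof of Theorem 2 (Necessity)

Take $\sigma_w=1$ and $\sigma_b=0$.

Suppose first that $a^TQa<0$ for some $a$. Use one layer and two input nodes with feature $1$. Let the columns of $A_1$ be the positive and negative parts of $a$. Keep one input uniformly at random and double it. The aggregate changes from $|a|$, taken entrywise, to $|a|\pm a$. Hence $K[B]-K[A]=aa^T$.

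Otherwise $Q$ is PSD and has a negative off-diagonal entry, say $Q_{12}$. Use two layers and three inputs with features $1,-1,h$, where $h>0$. Hidden node 1 averages the first two inputs, and hidden node 2 copies the third. Outputs 1 and 2 copy the hidden nodes, and the other outputs have no neighbors.

Let hidden node 1 sample one of its two neighbors, so that its aggregate changes from $0$ to $\pm1$. Then $K_{11}$ increases by $1/2$ and $K_{22}$ is unchanged. The entry $K_{12}$ increases by $h/(2\pi)$ in the masked model and by $h/4$ in the other two. For large $h$, $\operatorname{tr}(QK)$ decreases. ∎

### A.4 Proof of Theorem 3 (Convexity at Infinite Width)

For a tuple $U=(U_v)$ of vectors in a Hilbert space, let $\Gamma(U)$ be its Gram matrix. Call a function $F$ on PSD matrices *admissible* if

- (a) $F(\Gamma(U))$ is convex in $U$, in every Hilbert space;
- (b) $K\le K'$ implies $F(K)\le F(K')$.

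**The output.** The function $F(K)=\mathrm E_{\mathcal N(0,K)}\Phi$ is admissible. Property (a) follows from $F(\Gamma(U))=\mathrm E_w\Phi((\langle w,U_v\rangle)_v)$, and (b) is (F1).

**Aggregation.** If $F$ is admissible and $B\ge0$, then so is $C\mapsto F(\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2BCB^T)$. Property (b) is immediate. Property (a) follows from

$$\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2B\,\Gamma(U)B^T=\Gamma(\sigma_b\mathbf 1\oplus\sigma_wBU), \tag{8}$$

in which the tuple on the right is affine in $U$.

**Activation.** If $F$ is admissible, then so is $F\circ g$. Property (b) follows from (6).

For (a), let $H(U)=(\phi(\langle w,U_v\rangle))_v$, a tuple in $L^2$, so that $g(\Gamma(U))=\Gamma(H(U))$. Let $U=tU'+(1-t)U''$ with $t\in[0,1]$. Pointwise in $w$,

$$0\le H(U)\le\bar H:=tH(U')+(1-t)H(U'').$$

Therefore $\Gamma(H(U))\le\Gamma(\bar H)$. Using (b) and then (a) for $F$,

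$$F(\Gamma(H(U)))\le F(\Gamma(\bar H))\le tF(\Gamma(H(U')))+(1-t)F(\Gamma(H(U''))).$$

**Conclusion.** By backward induction, the conditional expectation is an admissible function of $K^{(l)}$, determined by $B_{l+1},\dots,B_L$. Write $C^{(l-1)}=\Gamma(U)$. The tuple in (8) is also affine in $B$, which proves convexity in $B_l$. Taking $l=1$ and $U=X^{(0)}/\sqrt{d_0}$ proves convexity in the features.

Now replace $B_l$ by $B'_l$ one layer at a time. By independence and conditional Jensen, no replacement decreases $\mathrm E\Phi(f)$. Finally, $f^TQf$ is an eligible $\Phi$ when $Q$ is doubly nonnegative, so (4) applies. ∎

### A.5 Proof of Theorem 4(i) (At Most Four Layers)

Fix the nonnegative aggregation matrices. Let $G_j(H)$ be the expectation of $f^TQf$ when the last $j$ layers receive the input $H$. Below, "monotone" means nondecreasing on $\{H\ge0\}$. We use two implications.

**(A)** *If $G_j$ is convex and monotone, then $G_{j+1}$ is convex.* For fixed weights, each entry of $\phi(Z)$ is a nonnegative convex function of $H$. Compose with $G_j$ and average.

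**(B)** *If $G_j$ is monotone and directionally convex in each column, then $G_{j+1}$ is monotone.* The columns of $Z$ are independent centered Gaussians. Their covariance increases entrywise when $H\ge0$ increases. Replace the columns one at a time, using (F2) and (F1).

Up to an additive constant,

$$G_1(H)=\sum_i\Psi(H_{:i}),\qquad \Psi(h)=\frac{\sigma_w^2}{d_{L-1}}h^TB_L^TQB_Lh.$$

The matrix $B_L^TQB_L$ is doubly nonnegative. Thus $G_1$ is convex, monotone, and directionally convex in each column. By (A) and (B), $G_2$ is convex and monotone.

Moreover, up to an additive constant,

$$G_2(H)=d_{L-1}\,\mathrm E_{w,b}\,(\Psi\circ\phi)(cB_{L-1}Hw+\sigma_bb\mathbf 1),\qquad c=\sigma_w/\sqrt{d_{L-2}},$$

and $\Psi\circ\phi$ is directionally convex by (F2). Adding $a,a'\ge0$ to column $i$ of $H$ moves the argument by $cw_iB_{L-1}a$ and $cw_iB_{L-1}a'$. These increments are both nonnegative or both nonpositive. The defining inequality holds in either case, by a change of base point in the latter. Hence $G_2$ is directionally convex in each column.

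It follows that $G_3$ is convex and monotone, and then that $G_4$ is convex.

Apply this result with $B_l$ replaced by the identity. The expectation is then convex in the aggregated input $B_lX^{(l-1)}$, hence in $B_l$, and averaging over the earlier weights preserves convexity. Jensen's inequality and (4) finish the proof as in A.4. ∎

### A.6 Proof of Theorem 4(ii) (Five Layers)

Take $\sigma_w^2=2$. For now, let layer 2 have width one and the other hidden layers infinite width. Let layers 3 and 4 have bias scale $1$ and the others bias scale $0$.

We represent pre-activations by vectors whose Gram matrix is their covariance. The layer after an infinitely wide one then has vectors $(\sum_vB_{xv}\psi(U_v),\sigma_b)$.

**Step 1: an expectation that decreases with a covariance.** Put $c=\kappa(1/4)$. Convexity gives $1/\pi<c\le\frac3{4\pi}+\frac14<\frac12$. For $\rho\in[1/\pi,c]$ and independent standard normals $\zeta,\xi_0,\xi_1,\dots$, set

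$$z_0=\frac{\rho}{\sqrt c}\,\zeta+\sqrt{1-\rho^2/c}\;\xi_0,\qquad z_i=\sqrt c\,\zeta+\sqrt{1-c}\;\xi_i\quad(1\le i\le m).$$

This Gaussian vector is nondegenerate and has unit variances. Its covariances are $\operatorname{Cov}(z_0,z_i)=\rho$ and $\operatorname{Cov}(z_i,z_j)=c$ for distinct $i,j\ge1$. With parameters $\eta,\Lambda>0$, define

$$S=\frac1m\sum_{i=1}^m\phi(z_i),\qquad h=\Lambda\phi(z_0),\qquad \nu=|S\psi(1,0)+\eta\psi(h,1)|,\qquad J(\rho)=\mathrm E\nu.$$

Let $a(h)=\langle\psi(h,1),\psi(1,0)\rangle\ge0$ and $r(h)=1+h^2-a(h)^2\ge0$. By (F3), $r$ is continuous, $r(0)=1-\pi^{-2}$, and $r(h)\to1$ as $h\to\infty$. In particular, $r$ is bounded. Since $\nu^2=(S+\eta a)^2+\eta^2r$,

$$J(\rho)=\mathrm E[S+\eta a]+\eta^2\,\mathrm E\frac{r}{\nu+S+\eta a}. \tag{9}$$

The first term does not depend on $\rho$.

As $m\to\infty$, $S$ tends almost surely to $\chi(\zeta)=\mathrm E[\phi(z_1)\mid\zeta]$, and $\chi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. The Gaussian tail estimate gives

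$$\chi(\zeta)\ge\Pr(z_1>1\mid\zeta)\ge\exp\!\left(-\frac{c\zeta^2}{2(1-c)}-O(1+|\zeta|)\right).$$

Because $c<1/2$, it follows that $\mathrm E[1/\chi(\zeta)]<\infty$.

In the last expectation of (9), let $m\to\infty$, then $\eta\to0$, and then $\Lambda\to\infty$. The integrand is dominated by $\sqrt{\sup r}/\eta$ in the first limit and by $\sup r/(2\chi)$ in the other two. The resulting limit is

$$\frac12\mathrm E\frac1{\chi(\zeta)}-\frac1{2\pi^2}\int_0^\infty\Pr\big(z_0<0,\ \zeta<\chi^{-1}(1/u)\big)\,du.$$

A bivariate normal distribution function is strictly increasing in the correlation, so this expression is strictly decreasing in $\rho$. We may therefore fix $\Lambda,\eta,m$ with $J(c)<J(1/\pi)$.

Since $\nu$ has linear growth in $z$, its expectation is a smooth function of a nondegenerate covariance matrix. By the mean value theorem, $J'(\kappa(s))<0$ for some $s\in(0,1/4)$.

**Step 2: sampling raises that covariance.** Take orthonormal vectors $e,e',e_0,\dots,e_m$, and put

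$$U_0=2se+\sqrt{1-4s^2}\,e_0,\qquad U_i=\tfrac12e+\tfrac{\sqrt3}2e_i.$$

Layer 1 has one node with vector $U_i$ for each $i\ge1$. It also has two twin nodes, each of which averages two inputs with vectors $U_0\pm\tau e'$. The sampler replaces this $2\times2$ averaging block by a uniformly random permutation matrix and changes nothing else. In layer 2, node $0$ averages the twins, and node $i\ge1$ copies the node with vector $U_i$.

Without sampling, layer 2 has the law of Step 1 with $\rho=\kappa(s)$. With either permutation, the only changes in its covariance are

$$\operatorname{Var}z_0=\frac{1+\tau^2}2\left(1+\kappa\Big(\frac{1-\tau^2}{1+\tau^2}\Big)\right)=1+O(\tau^3)$$

and

$$\operatorname{Cov}(z_0,z_i)=\sqrt{1+\tau^2}\;\kappa\Big(\frac s{\sqrt{1+\tau^2}}\Big)=\kappa(s)+\frac{\sqrt{1-s^2}}{2\pi}\tau^2+O(\tau^4).$$

Hence sampling changes $\mathrm E\nu$ by $J'(\kappa(s))\sqrt{1-s^2}\,\tau^2/(2\pi)+O(\tau^3)$. Fix a small $\tau>0$ for which this is negative.

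**Step 3: the last three layers read off $\mathrm E\nu$.** Conditional on $z$, give layer 3 two nodes with vectors $(TS,1)$ and $(h,1)$. Both arise from nonnegative aggregations of $\phi(z)$.

Layer 4 has one node that aggregates these two with weights $1$ and $T\eta$, and one node with no neighbors. The output aggregates the two nodes of layer 4 with weights $1/T$ and $T'$.

As $T\to\infty$, the vector of the first node of layer 4, divided by $T$, converges uniformly in $z$ to a vector of length $\nu$ orthogonal to the bias. The output variance therefore tends to

$$\mathrm E\nu^2+\frac{2T'}\pi\,\mathrm E\nu+T'^2.$$

Choose $T'$ large and then $T$ large. Sampling strictly decreases the variance.

**Step 4: returning to (1).** The inequality persists when the infinite widths are made large and finite. Indeed, the empirical Gram matrices converge in $L^2$, and the output variance depends on them continuously with at most linear growth.

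It also persists when the zero bias scales are made slightly positive. By homogeneity, we can then rescale the matrices $A_l$ to make all bias scales equal.

For $L>5$, append layers with a single node. Each transforms the variance by an increasing affine map. ∎

### A.7 Proof of Theorem 5 (Ranking)

For (i)–(iii), it suffices by Theorems 1, 3, and 4 to exhibit the couplings. Node-wise samplers are coupled independently in each row.

**(i)** This is the identity $\mathrm EB_l=A_l$.

**(ii)** Conditional on the average of $k+1$ independent, identically distributed draws, the average of the first $k$ has that same mean. For Bernoulli probabilities $q'\le q$, keep each selected item with probability $q'/q$ and multiply it by $q/q'$.

**(iii)** Let $w$ be the exchangeable multiplier vector. Complete its support to a $k$-set $S$ by adding uniformly chosen indices. The law of $(w,S)$ is invariant under permutations. Hence $S$ is uniform, and $\mathrm E[w\mid S]$ is a fixed multiple of the indicator of $S$. Unbiasedness forces the multiple to be $n/k$.

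For the remaining parts, we check the hypothesis of Theorem 1(ii).

**(iv)** The layer-wise value of $\mathrm E[BCB^T]$ minus the node-wise value has zero diagonal. Its other entries are $\sum_vA_{xv}A_{x'v}(1/q(v)-1)C_{vv}\ge0$.

**(v)** Both multipliers have second moment $n/k$. For distinct candidates, the mixed moment is $n(k-1)/(k(n-1))\le1$ under fixed-size sampling and $1$ under Bernoulli sampling. Every $C^{(l)}$ is nonnegative, so the difference is nonnegative. ∎

### A.8 Proof of Theorem 6 (Distance)

Run one network on two disjoint copies of the graph with identical features. The block-diagonal samplers satisfy $\operatorname{diag}(B,B)\le_{\rm cx}\operatorname{diag}(B,B')$, and their outputs are $(f,f)$ and $(f,f')$. Therefore, with $Y=\mathrm E[ff'^T]-K[B]$,

$$\begin{pmatrix}0&Y\\Y^T&K[B']-K[B]\end{pmatrix}=P+R,\qquad P\succeq0,\quad R\ge0.$$

The diagonal of the upper-left block of $P$ must vanish. Since $P$ is PSD, the corresponding rows vanish, and so $Y\ge0$. Finally,

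$$\mathrm E[(f'-f)(f'-f)^T]=K[B']-K[B]-Y-Y^T.\qquad∎$$

### A.9 Proof of Theorem 7 (Joint Convexity)

Take two choices of all the probabilities, indexed by $0$ and $1$, and index their midpoint by $*$. We show by induction that each entry $u\ge0$ of $K^{(l)}$ and $C^{(l)}$ satisfies

$$u_*\le\sqrt{u_0u_1}. \tag{10}$$

This property holds for nonnegative constants and for reciprocals of probabilities. It is preserved by products and, by Cauchy–Schwarz, by sums, as in Kingman (1961). By the table in Section 2.1, it passes from $C^{(l-1)}$ to $K^{(l)}$.

For the activation, fix two nodes, possibly equal. Let $K_0,K_1,K_*$ be their $2\times2$ covariance matrices, and let $\hat K$ be the entrywise geometric mean of $K_0$ and $K_1$. Then $\hat K_{12}^2\le\hat K_{11}\hat K_{22}$, so $\hat K$ is PSD. Since $K_*\le\hat K$, (6) gives $g(K_*)\le g(\hat K)$.

If a diagonal entry of $\hat K$ vanishes, then $g(\hat K)_{12}=0$. Otherwise, use the expansion from (F3),

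$$g(K)_{12}=\sum_{j\ge0}a_jK_{12}^{\,j}(K_{11}K_{22})^{(1-j)/2},\qquad a_j\ge0.$$

Cauchy–Schwarz gives $g(\hat K)_{12}\le\sqrt{g(K_0)_{12}\,g(K_1)_{12}}$, which proves (10). Continuity extends midpoint log-convexity to log-convexity. ∎

### A.10 Proof of Theorem 8 (The Posterior Can Shrink)

**The graph.** Take $\sigma_w^2=2$ and $\sigma_b=0$. Scale the features so that $2C^{(0)}$ is the Gram matrix of the vectors below, where $e$ and the $e_{ij}$ are orthonormal.

There are output nodes $i=0,\dots,n$. For each type $(i,j,\pm)$ with $1\le j\le m$, create $r$ hidden nodes and $r$ input nodes with feature $\pm e_{ij}$. Join every hidden node to every input node of its type with weight $1/r$. Join output $i$ to its $2mr$ hidden nodes with weight $1/(2mr)$. Finally, join two hubs with features $\pm he$ to all hidden nodes with weight $1$.

Hidden and output nodes have zero features, so the edges may be undirected. Choose $h$ so that $2h^2(1/q-1)=m^2$.

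**The kernels.** Without sampling, the hubs cancel. The first-layer covariance of two hidden nodes is then the inner product $\tau\in\{-1,0,1\}$ of the features of their types.

With sampling, the hubs add $m^2$ to this covariance. All other contributions of the masks, in both layers, vanish as $r\to\infty$. We first compute in this limit. Put $\beta=0$ without sampling and $\beta=m$ with sampling, and let

$$s_\tau=\frac{\beta^2+\tau}{\beta^2+1},\qquad g_\tau=(\beta^2+1)\kappa(s_\tau),\qquad v_\tau=g_\tau+(\beta^2+\tau)\kappa'(s_\tau).$$

The NTK of NAC (their Theorem 5) is

$$\Theta=2\,\mathrm E\big[B_2(C^{(1)}+K^{(1)}\odot\dot C^{(1)})B_2^T\big],$$

where $\dot C^{(1)}=\mathrm E[\phi'(z)\phi'(z)^T]$ has entries $\kappa'(s_\tau)/2$. Averaging over types, we obtain on the output nodes

$$K=g_0\mathbf 1\mathbf 1^T+\delta I,\qquad\Theta=v_0\mathbf 1\mathbf 1^T+\delta_\Theta I,$$

with

$$\delta=\frac{g_1+g_{-1}-2g_0}{2m},\qquad\delta_\Theta=\frac{v_1+v_{-1}-2v_0}{2m}.$$

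Without sampling, $\delta=\delta_0:=(1-2/\pi)/(2m)$.

With sampling, (7) gives $g_\tau=m^2+\tau+O(1/m)$ and $v_\tau=2m^2+O(m)$. Writing $\gamma=v_0/(v_0+\delta_\Theta)$, we get

$$\delta=O(m^{-2}),\qquad1-\gamma=O(m^{-2}),\qquad K_{00}=O(m^2). \tag{11}$$

**The evolution.** Train on node $0$ with label $y$. The solution of the training equation (NAC, Theorem 3 and its proof) is

$$f_0(t)=\alpha f_0(0)+(1-\alpha)y,\qquad f_i(t)=f_i(0)-\gamma(1-\alpha)(f_0(0)-y),$$

where $\alpha=\alpha(t)\in[0,1]$.

Without sampling, each $f_i(0)$ is a common Gaussian plus an independent Gaussian of variance $\delta_0$. For $i\ge1$, the latter is unaffected by training and independent of the observation. Thus $\Sigma_{\rm unsampled}(t)\succeq\delta_0I$.

With sampling, up to an additive constant,

$$f_i(t)-f_0(t)=f_i(0)-f_0(0)+(1-\gamma)(1-\alpha)f_0(0).$$

Predicting $f_i(t)$ by the noisy observation of $f_0(t)$ plus a constant shows that its posterior variance is at most

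$$4\delta+2(1-\gamma)^2K_{00}+\epsilon=O(m^{-2})+\epsilon.$$

This bound is independent of $t$ and continuous in the kernels, so it holds for a large finite $r$ as well.

Scaling the features multiplies the kernels by a constant and leaves $\gamma$ unchanged. We may therefore assume $\epsilon\le m^{-2}$. Then $\operatorname{tr}\Sigma_{\rm sampled}(t)=O(n/m^2)$, which is at most $\omega\delta_0$ for large $m$.

Finally, $f_1(t)-f_2(t)$ does not depend on $t$. For large $m$, sampling lowers its variance from $2\delta_0$ to $O(m^{-2})$. ∎

### A.11 Proof of Theorem 9 (GraphSAGE)

In A.2, the added term $\sigma_w^2C$ preserves $\sqsubseteq$. In A.4, replace the tuple in (8) by $\sigma_b\mathbf 1\oplus\sigma_wU\oplus\sigma_wBU$, which is still affine in $U$ and in $B$ separately. In A.9, the added term is one more nonnegative summand. The arguments in A.7 and A.8 are unchanged. ∎

## Appendix B: The NTK and the erf Activation

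Consider the two-layer masked model with $A=\mathbf 1\mathbf 1^T/N$, constant features, and no bias. Use node-wise Bernoulli sampling with probability $k/N$, and let $N\to\infty$. Distinct nodes have first-layer correlation $\cos\theta=(1+1/k)^{-1}$, so $\theta\sim\sqrt{2/k}$ for large $k$.

For ReLU, take $\sigma_w^2=2$ and unit unsampled first-layer variance. The diagonal of the NTK is $2$ without sampling. With sampling, it is

$$(1+\tfrac1k)\kappa(\cos\theta)+\kappa'(\cos\theta)+\tfrac2k(1+\tfrac1k)=2-\frac\theta\pi+O(1/k).$$

For erf, take $\sigma_w=1$ and let the feature scale tend to infinity, so that the activation tends to the sign function. The output variance tends to $1$ without sampling and to $1-2\theta/\pi+1/k$ with sampling.

In both cases, sampling gives a strict decrease when $k$ is large.
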